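# A Short Proof of Lower Bounds for Private Bandits on Reward Tapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou [Zho] derives a minimax regret bound $\Omega(K/(\varepsilon+\delta))$ for $K$-armed bandits under $(\varepsilon,\delta)$-DP, for horizons $T=\Omega(K/(\varepsilon+\delta))$, and begins its analogue for $\rho$-zCDP. That argument applies privacy to the *reward tape*, whose entries are indexed by the pulls of each arm. In the same model, we prove the bounds $\Omega(\min\{T,K/(\varepsilon+\delta)\})$ and $\Omega(\min\{T,K/\sqrt\rho\})$ for all $K\ge2$ and $T\ge1$. The proof is one chain of inequalities for a clipped pull count on deterministic instances.

The definitions in [Zho] instead index rewards by *rounds*. We show that under this reading both $K$-armed bounds are false in general. We prove that they hold with $\varepsilon+K\delta$ in place of $\varepsilon+\delta$ and, for $\rho\le1$, with $\rho\log K$ in place of $\rho$.

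**Contents**

1. Preliminaries
2. Warm Up: Two-Arm Case
3. General Case
4. Rewards Indexed by Rounds

## 1 Preliminaries

We begin with the protocol and the privacy notions. There are $K\ge2$ arms and $T\ge1$ rounds. A dataset is an array $X\in[0,1]^{T\times K}$, and two datasets are *neighbors* if they differ in one entry. Algorithm 1 shows the two usual ways to read rewards from a dataset.

**Algorithm 1** Running a policy $\pi$ on a dataset $X$

> For $t=1,\dots,T$:
> 1. The policy draws $a_t\in[K]$ using the earlier actions and rewards.
> 2. It observes a reward $r_t$.
>    - **Tape model:** $r_t=X_{j,a_t}$, where this is the $j$-th pull of arm $a_t$.
>    - **Table model:** $r_t=X_{t,a_t}$.

Once the model is fixed, $\mathbb P_X$ denotes the law of $(a_1,\dots,a_T)$ and $\mathbb E_X$ the corresponding expectation.

**Definition 1.1** ($(\varepsilon,\delta)$-DP [DR14])**.** A policy is $(\varepsilon,\delta)$-DP if $\mathbb P_X[E]\le e^{\varepsilon}\mathbb P_{X'}[E]+\delta$ for all neighbors $X,X'$ and all $E\subset[K]^T$.

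**Definition 1.2** ($\rho$-zCDP [BS16])**.** A policy is $\rho$-zCDP if $\mathrm D_\alpha(\mathbb P_X\|\mathbb P_{X'})\le\rho\alpha$ for all neighbors $X,X'$ and all $\alpha>1$. Here $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(P/Q)^\alpha]$.

We summarize a privacy constraint $\mathcal C$ by a single number, assumed positive:

$$\gamma:=\varepsilon+\delta\quad\text{for }(\varepsilon,\delta)\text{-DP},\qquad\qquad\gamma:=\sqrt{\rho/2}\quad\text{for }\rho\text{-zCDP}.$$

The main proof uses privacy only through the following standard fact.

**Lemma 1.3.** *If a policy satisfies $\mathcal C$, then $\mathbb E_X[F]-\mathbb E_{X'}[F]\le\gamma$ for all neighbors $X,X'$ and all $F:[K]^T\to[0,1]$.*

*Proof.* Since $F=\int_0^1\mathbb 1\{F>s\}\,ds$, it suffices to treat events. Under DP we have $\mathbb P_{X'}[E]\ge e^{-\varepsilon}(\mathbb P_X[E]-\delta)$, and so

$$\mathbb P_X[E]-\mathbb P_{X'}[E]\le\varepsilon\,\mathbb P_X[E]+\delta,\tag{1}$$

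which is at most $\gamma$. Under zCDP, letting $\alpha\downarrow1$ gives $\mathrm{KL}(\mathbb P_X\|\mathbb P_{X'})\le\rho$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ finishes the proof. □

**Minimax regret.** An instance $\nu$ gives each arm $a$ i.i.d. rewards in $[0,1]$ with mean $\mu_a$. With $\mu^*=\max_a\mu_a$, set

$$\mathcal R_{\nu,\pi}(T):=\mathbb E_{\nu,\pi}\Big[\sum_{t=1}^T(\mu^*-\mu_{a_t})\Big],\qquad\mathcal R^{\rm minimax}_{\mathcal C}(T):=\inf_{\pi\text{ satisfying }\mathcal C}\ \sup_\nu\ \mathcal R_{\nu,\pi}(T).$$

Our hard instances are $\nu_1,\dots,\nu_K$. In $\nu_i$, arm $i$ always pays $1$ and the other arms always pay $0$. If $N_i$ counts the pulls of arm $i$ in the first $n\le T$ rounds, then

$$\mathcal R_{\nu_i,\pi}(T)\ge n-\mathbb E_{\nu_i,\pi}[N_i].\tag{2}$$

**The statement to be proved.** The version of [Zho] available to us displays no theorem statements, so we take them from the conclusions of its proofs.

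- For two arms and either constraint, the proofs give regret at least $1/(16\gamma)$ when $T>1/(2\gamma)$.
- For $K$ arms and $(\varepsilon,\delta)$-DP, they give $\Omega(K/\gamma)$. The gap chosen there requires $T\ge K/(96\gamma)$.
- The $K$-armed zCDP case is left unfinished.

The two models give a policy the same regret, but they impose different privacy requirements. In [Zho], privacy is defined for tables and then applied to tapes. Theorem 3.1 proves all the bounds above, and completes the zCDP case, in the tape model. Section 4, which that proof does not use, shows that the $K$-armed bounds do not carry over to tables in full.

## 2 Warm Up: Two-Arm Case

The two-arm case already contains all but one step of the general argument.

Earlier proofs mostly compare random instances, so they need a tool that carries privacy from datasets to distributions. For pure DP, Shariff and Sheffet [SS18] use a coupling lemma of Karwa and Vadhan. Azize and Basu [AB22] combine a sequential form of that lemma with the Bretagnolle–Huber inequality. They later obtain $\Omega(\sqrt{K/\rho})$ for an interactive form of zCDP through couplings and optimal transport [AB24]. Zhou [Zho] builds on the private Le Cam method [ASZ21; LGG22], using group privacy and a maximal coupling of Bernoulli tapes whose gap is tuned to $T$.

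We fix the gap at $1$ and tune instead the number $n$ of rounds in which regret is counted. Each instance is then a single dataset, and Lemma 1.3 applies directly.

**Theorem 2.1.** *Let $K=2$. In either model and under either constraint,*

$$\mathcal R^{\rm minimax}_{\mathcal C}(T)\ge\min\Big\{\frac T4,\ \frac1{16\gamma}\Big\}.$$

*Proof.* Fix a policy satisfying $\mathcal C$ and let $n=\min\{T,\lceil1/(4\gamma)\rceil\}$. On the all-zero dataset, some arm $i$ has at most $n/2$ expected pulls in the first $n$ rounds. Change the first $n-1$ entries of arm $i$ to $1$, one at a time. By Lemma 1.3, the expectation of $N_i/n$ is now at most $1/2+(n-1)\gamma\le3/4$. Later entries cannot affect the first $n$ actions, so the same bound holds under $\nu_i$. By (2), the regret is at least $n/4$. □

## 3 General Case

With $K$ arms, the least-pulled arm has at most $n/K$ expected pulls, so we want to pay for only that many changed entries. Clipping the pull count achieves this.

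**Theorem 3.1.** *Let $K\ge2$ and $T\ge1$. In the tape model, under either constraint,*

$$\mathcal R^{\rm minimax}_{\mathcal C}(T)\ge\min\Big\{\frac T4,\ \frac{\lfloor K/2\rfloor}{16\gamma}\Big\}.$$

*In particular, for $T=\Omega(K/\gamma)$ the minimax regret is $\Omega(K/(\varepsilon+\delta))$ under $(\varepsilon,\delta)$-DP and $\Omega(K/\sqrt\rho)$ under $\rho$-zCDP.*

*Proof.* Fix a policy satisfying $\mathcal C$. Put $M=\lceil1/(4\gamma)\rceil$, $n=\min\{T,\lfloor K/2\rfloor M\}$ and $m=\min\{n,M\}$. Then

$$m\le n\le Km/2\qquad\text{and}\qquad(m-1)\gamma\le1/4.$$

Choose an arm $i$ that has at most $n/K$ expected pulls in the first $n$ rounds on the all-zero dataset, and let

$$F=\min\{N_i/m,\ 1\}.$$

Write $\mathbb E_j$ for expectation on the dataset in which the first $j$ entries of arm $i$ are $1$ and all other entries are $0$. Thus $\mathbb E_0$ refers to the all-zero dataset and $\mathbb E_T$ to the instance $\nu_i$. We have

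$$\frac{\mathbb E_T[N_i]}n\overset{(a)}{\le}\mathbb E_T[F]\overset{(b)}{=}\mathbb E_{m-1}[F]\overset{(c)}{\le}\mathbb E_0[F]+(m-1)\gamma\overset{(d)}{\le}\frac n{Km}+\frac14\le\frac34.$$

Here (a) holds because $m\le n$ and $N_i\le n$. For (b), run the policy on the two datasets with the same coins. The runs take the same actions up to and including the $m$-th pull of arm $i$. If that pull occurs by round $n$, both runs have $F=1$, and otherwise they have the same $N_i$. Step (c) is Lemma 1.3 applied $m-1$ times. Step (d) uses $F\le N_i/m$ and the choice of $i$.

By (2), the regret on $\nu_i$ is at least $n/4$. □

**Comparison with earlier proofs.** Lemma 1.3 and the argument above are the entire proof. Relative to [Zho], it needs no group-privacy lemmas, no coupling of reward distributions, and no use of Jensen's or Markov's inequality. It also avoids the selection of $K/3$ special arms, the second probability space, and the separate case $K<24$. The constant equals that of [Zho] for two arms. For $K\ge24$ and $T\ge K/(96\gamma)$, it improves on the value $K/(1152\gamma)$ implicit there.

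The idea that only a short prefix of one tape matters is in [Zho], and earlier in the non-private argument of [Sli19, Chapter 2]. Clipped counts are also a known device. For example, Luu [Luu26, Section 6] uses them within a fingerprinting proof for joint DP. Our observation is that clipping, combined with deterministic rewards and a shortened horizon, leaves nothing else to prove.

The closest recent result we know is [Luu26, Theorem 4]. It gives $\frac1{128}\min\{T,\sqrt{KT}+K/\varepsilon\}$ for tables whose neighbors differ in one user's row, assuming $T\ge K$, $0<\varepsilon\le1$ and $\delta\le1/(100T)$. It does not cover general $\delta$ or zCDP. By Proposition 4.2 below, no argument valid for tables can give Theorem 3.1. Luu also points to related bounds of Wang and Zhu and of Dewasurendra, which we have not examined.

## 4 Rewards Indexed by Rounds

We now turn to the table model with single-entry neighbors, which is the literal definition in [Zho]. Azize and Basu [AB24] already observed, for a different pair of models, that the choice of dataset matters once pure DP is relaxed.

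The next theorem retains the rate $K/(\varepsilon+\delta)$ whenever $\delta=O(\varepsilon/K)$, and in particular for pure DP. It rests on the fact that entry $(t,i)$ matters only when $a_t=i$. This is also the stated idea of the proof of [Luu26, Theorem 4], and we claim no novelty for it.

**Theorem 4.1.** *In the table model, for $K\ge2$ and $T\ge1$,*

$$\mathcal R^{\rm minimax}_{\mathcal C}(T)\ge\begin{cases}\min\Big\{\dfrac T4,\ \dfrac K{16(\varepsilon+K\delta)}\Big\}&\text{under }(\varepsilon,\delta)\text{-DP},\\[3mm]\min\Big\{\dfrac T4,\ \dfrac K{80\sqrt{\rho\log K}}\Big\}&\text{under }\rho\text{-zCDP with }\rho\le1.\end{cases}$$

*Proof.* **$(\varepsilon,\delta)$-DP Case.** We use only inequality (1). Let $\beta=\varepsilon/K+\delta$ and $n=\min\{T,\lceil1/(4\beta)\rceil\}$. Let $X^{i,t}$ be the table in which arm $i$ pays $1$ in every round after $t$, with all other entries $0$. Then $X^{i,0}$ is the instance $\nu_i$. Under $X^{i,n-1}$, the first $n$ actions have the same law as under the all-zero table, for which we write $\mathbb P_0$ and $\mathbb E_0$.

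The tables $X^{i,t-1}$ and $X^{i,t}$ differ only at $(t,i)$. They therefore give equal probability to each action sequence with $a_t\ne i$. Both vanish before round $t$, so both give $\{a_t=i\}$ the probability $\mathbb P_0[a_t=i]$. Applying (1) to subsets of this event bounds the total variation distance between their laws by $\varepsilon\mathbb P_0[a_t=i]+\delta$. Summing over $t$ gives

$$\frac{\mathbb E_{\nu_i,\pi}[N_i]}n\le\frac{\mathbb E_0[N_i]}n+\sum_{t=1}^{n-1}\big(\varepsilon\,\mathbb P_0[a_t=i]+\delta\big).$$

The average of the right side over $i$ is $1/K+(n-1)\beta\le3/4$. By (2), some $\nu_i$ has regret at least $n/4$.

**$\rho$-zCDP Case.** Take neighbors and an event with $p=\mathbb P_X[E]>q=\mathbb P_{X'}[E]$. For $\lambda>0$, data processing for $\mathrm D_{1+\lambda}$ gives $q>0$ and $p(p/q)^\lambda\le e^{\lambda(1+\lambda)\rho}$. Hence

$$p-q\le p\log\frac pq\le(1+\lambda)\rho\,p+\frac p\lambda\log\frac1p\le\Big((1+\lambda)\rho+\frac{\log K}\lambda\Big)p+\frac1{\lambda K},$$

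where the last step uses $\log\frac1{Kp}\le\frac1{Kp}$. Taking $\lambda=\sqrt{(\log K)/\rho}$ yields (1) with

$$\varepsilon+K\delta=\rho+2\sqrt{\rho\log K}+\sqrt{\rho/\log K}\le5\sqrt{\rho\log K}.$$

The first case now applies. □

Some loss relative to Theorem 3.1 is unavoidable under both constraints.

**Proposition 4.2.** *Consider the table model. Fix $c>0$, set $T=\lceil cK/\gamma\rceil$, and let $K\to\infty$.*

1. *Under $(0,1/K)$-DP, the minimax regret is $O(K^{5/3}\sqrt{\log K})$, whereas $K/\gamma=K^2$. This holds even if neighbors may differ in a whole row.*
2. *For a suitable sequence $\rho=\rho_K\to0$, the minimax regret under $\rho$-zCDP is $o(K/\sqrt\rho)$.*

The reason is that random exploration rarely reads any given table entry, a form of amplification by subsampling [BBG18]. The first policy uses the exponential mechanism [MT07], with a calculation parallel to the one for joint DP in [Luu26, Lemma 5]. The second borrows the counting step of median elimination [EMM02].

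*Proof.* **$(\varepsilon,\delta)$-DP Case.** Play independent uniform arms for $n=\lceil K^{5/3}\rceil$ rounds, and let $S_k$ be the total reward collected from arm $k$. Then commit to an arm $J$ drawn with probability proportional to $2^{S_J}$.

For privacy, suppose that row $t\le n$ changes. Later rows are ignored by the policy. Fix the other exploration actions, and let $p$ be the law that $J$ would have if round $t$ were omitted. Given $a_t=k$ and any reward in $[0,1]$, the law of $J$ is $(1-\theta)p+\theta e_k$ for some $\theta\in[0,p_k]$, where $e_k$ is the point mass at $k$. Two such laws are within total variation $p_k$. Averaging over the uniform choice of $k$ gives $1/K$, so the policy is $(0,1/K)$-DP.

For regret, note that $KS_k/n$ is an average of $n$ independent variables in $[0,K]$ with mean $\mu_k$ and variance at most $K$. For $s\le1$, Bernstein's inequality gives

$$\mathbb P\big[|KS_k/n-\mu_k|>s\big]\le2e^{-ns^2/(3K)}.$$

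With $s=\sqrt{6K(\log K)/n}$, all $K$ errors are at most $s$ except with probability $2/K$. Moreover, $\mathbb E[S_J\mid S]$ equals $\log_2\sum_k2^{S_k}$ minus the entropy in bits of $J$ given $S$. It is therefore at least $\max_kS_k-\log_2K$. The regret is thus at most

$$n+T\Big(2s+\frac{K\log_2K}n+\frac2K\Big)=O\big(K^{5/3}\sqrt{\log K}\big).$$

**$\rho$-zCDP Case.** Put

$$\ell=\log K,\qquad L=\lceil K/\ell\rceil,\qquad\eta=1/K,\qquad n=\lceil K^2\ell^{1/4}\rceil,\qquad\rho=2\eta^2/\log L.$$

The policy has two stages of $n$ rounds each. In a stage with $A$ active arms, it plays independent uniform active arms and then computes $\hat\mu_k=\frac An(S_k+Z_k)$. Here $S_k$ is the reward collected from arm $k$ in that stage, and the $Z_k$ are fresh independent Laplace variables of scale $1/\eta$. The first stage has $A=K$ and keeps the $L$ arms with the largest estimates. After the second stage, the policy commits to the arm with the largest new estimate.

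For privacy, let $P,Q$ be the action laws on two tables differing at $(t,k)$, and let $W=P/Q$. Given the actions of the affected stage, at most one sum changes, by at most $1$. The Laplace noise and post-processing therefore give $e^{-\eta}\le W\le e^\eta$. Also, $W=1$ outside the event $\{a_t=k\}$, which has probability at most $1/L$. Taylor's theorem and $\mathbb E_Q[W]=1$ give

$$\mathbb E_Q[W^\alpha]-1=\mathbb E_Q\big[W^\alpha-1-\alpha(W-1)\big]\le\frac{\alpha(\alpha-1)}{2L}\,e^{\alpha\eta}(2\eta)^2.$$

Hence $\mathrm D_\alpha(P\|Q)\le2\alpha\eta^2e^{\alpha\eta}/L$. If $\alpha\eta\le\frac12\log L$, this is at most $2\alpha\eta^2/\sqrt L\le\rho\alpha$. Otherwise $\mathrm D_\alpha(P\|Q)\le\eta\le\rho\alpha$. So the policy is $\rho$-zCDP.

For regret, let $s=\ell^{-1/8}$ and call an estimate *bad* if $|\hat\mu_k-\mu_k|>2s$. By Chebyshev's inequality and the Laplace tail, a given estimate is bad with probability at most

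$$\frac A{ns^2}+e^{-\eta sn/A}\le\frac1K+e^{-\ell^{1/8}K/A}=:\theta_A.$$

In the first stage, a fixed best arm has a good estimate and fewer than $L$ estimates are bad, except with probability $\theta_K+K\theta_K/L=o(1)$. In that case, either the best arm is kept or a kept arm with a good estimate ranks above it. Some kept arm thus has gap at most $4s$.

In the second stage, all estimates are good except with probability $L\theta_L=o(1)$. So the final arm has gap at most $8s$ with probability $1-o(1)$, uniformly over instances. Since $T=\Theta(K^2\ell^{1/2})$, the regret is at most

$$2n+T(8s+o(1))=o(T)=o(K/\sqrt\rho).\qquad\square$$
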